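# Lower bounds for the bias of leave-one-out cross-validation variance estimators in Bayesian normal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sivula, Magnusson and Vehtari (2020) constructed an unbiased estimator for the sampling variance of the leave-one-out cross-validation (LOO-CV) log score in the normal model with fixed variance and a normal prior. We show that such a distribution-free guarantee can fail completely once the scale is unknown. Give the scale an independent half-normal, half-$t$ or exponential prior. Then, for every sample size $n\ge3$, no estimator has an expectation within any constant factor of the variance over all two-component normal mixture data distributions. The same failure occurs when a zero mean is compared with a free mean under reference priors. It also occurs with fixed variance for certain priors arbitrarily close to the normal prior in total variation. For the normal model with the reference prior and $n\ge4$, the best factor is finite but exceeds four. In that model, multiplying the naive standard error by $2(n-1)/(n-2)$ makes its square conservative in expectation for every atomless distribution under which the variance exists. No smaller multiplier does so.

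## 1 Introduction

LOO-CV estimates of predictive performance are usually reported with a standard error that treats the pointwise scores as independent (Vehtari et al., 2017). Bengio and Grandvalet (2004) proved that no function of these scores estimates the variance without bias in all problems. Sivula et al. (2020) observed that an estimator may also use the known structure of the model. For the normal model with fixed variance and a normal prior, they gave an estimator that is unbiased whenever $n\ge4$ and the data distribution has four moments. They anticipated that more complex models would also admit estimators with little or no bias.

Earlier work does not settle how far this can go. Unbiased estimators based on U-statistics need a sample at least twice the degree of the statistic (Fuchs et al., 2013; Wang and Lindsay, 2014), whereas a LOO-CV score can have degree $n$. Consistent estimators are available under stability conditions (Austern and Zhou, 2020; Bayle et al., 2020). Recently, Luo et al. (2026) gave a quantitative lower bound for $K$-fold cross-validation. It concerns nonnegative estimators that see only the table of losses and must be conservative for all symmetric learning algorithms.

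Here we fix one model and allow the estimator to be any function of the raw data. Our main result concerns the most immediate extension of the model of Sivula et al.: keep the normal prior on the mean, and give the scale a half-normal, half-$t$ or exponential prior. Every estimator then has a worst-case relative bias of at least 100%, so by this criterion none improves on reporting zero. To our knowledge, no such result was known for a fixed standard model. The outcome depends on the prior. With the reference prior, the bias factor is finite, and we find the exact correction that makes the naive estimator conservative.

Two ingredients are classical. The expectation of an estimator is a polynomial of degree at most $n$ in a mixture weight (Halmos, 1946); Luo et al. (2026) also use this to exclude exact unbiasedness. In addition, a posterior can resolve a conflict between prior and data by discounting one of them (see O'Hagan and Pericchi, 2012). We arrange the conflict so that its resolution changes exactly at the $n$th observation.

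Section 1.1 defines the criterion. Section 2 gives the results, Section 3 illustrates them, and Section 4 discusses their scope. The lemmas are proved in the appendix.

### 1.1 Problem setting

Let $y=(y_1,\dots,y_n)$ consist of independent draws from a distribution $P$, which need not belong to the model. Write $m(\cdot)$ for the model's marginal density of a subvector of $y$. The LOO-CV estimate of the expected log pointwise predictive density is
$$
L=\sum_{i=1}^nL_i,\qquad L_i=\log m(y)-\log m(y_{-i}),
\tag{1}
$$
and the naive estimator of $\operatorname{Var}_P(L)$ is
$$
V_{\rm naive}=\frac n{n-1}\sum_{i=1}^n(L_i-L/n)^2 .
$$
We consider only distributions under which $L$ is square integrable. Among these, $\mathcal N$ denotes the mixtures of two normal distributions and $\mathcal A$ the atomless distributions.

An estimator $V$ is any integrable function of $y$. It may depend on the model and on $n$, and it may be negative. The *bias factor* $C_n(\mathcal P)$ of a class $\mathcal P$ is the infimum of the constants $C\ge1$ for which some estimator satisfies
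$$
\operatorname{Var}_P(L)\le \operatorname E_P[V]\le C\operatorname{Var}_P(L)\qquad\text{for all }P\in\mathcal P .
$$
It is infinite if there is no such constant.

The *least worst-case relative bias* is the infimum of the $\varepsilon$ for which some estimator satisfies $|\operatorname E_P[V]-\operatorname{Var}_P(L)|\le\varepsilon\operatorname{Var}_P(L)$ on $\mathcal P$. Rescaling $V$ shows that it equals $(C_n-1)/(C_n+1)$. When $C_n=\infty$ it equals one and is attained by $V=0$. In the model of Sivula et al. (2020), $C_n(\mathcal N)=1$ for $n\ge4$.

## 2 Bias bounds for normal models

We study three kinds of model.

**Independent priors.** In the model $M_{\rm ind}$, an observation has density $\sigma^{-1}f((y_i-\theta)/\sigma)$, where
$$
c_1e^{-c_2z^2}\le f(z)\le \frac{c_3}{1+|z|}
\tag{2}
$$
for some positive constants. This includes the normal likelihood, as well as the Student $t$, Laplace and logistic likelihoods. The location has the prior $\operatorname N(0,\sigma_0^2)$. The scale has an independent prior whose density is bounded, continuous and positive on $[0,\infty)$. Examples are the exponential prior and the half-normal and half-$t$ priors (Gelman, 2006).

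**Reference priors.** The model $M_{\rm ref}$ is $y_i\sim\operatorname N(\theta,\sigma^2)$ with the prior $d\theta\,d\sigma/\sigma$. The model $M_0$ is $y_i\sim\operatorname N(0,\sigma^2)$ with the prior $d\sigma/\sigma$.

**Fixed variance.** The model $M_\eta$, $0<\eta<1$, is $y_i\sim\operatorname N(\theta,1)$ with prior density
$$
(1-\eta)\,g_\eta(\theta)+\eta\,c\sum_{j\ge1}e^{-\alpha_jx_j^2}\,\psi(\theta-x_j).
\tag{3}
$$
Here $g_\eta$ is the density proportional to $\exp(-\theta^2/(2\sigma_0^2)-\eta\theta^4)$, $\psi$ is a smooth density supported in $[0,1]$, $x_j=j!$, and $c$ normalises the sum. The sequence $\alpha_j$ ranges over $\{\frac12,1,\frac32,\dots\}$ and takes each value infinitely often.

The lower bounds use the mixtures
$$
P_{\lambda,p}=pF^1_\lambda+(1-p)F^0_\lambda ,
$$
where $F_\lambda^1$ and $F_\lambda^0$ are normal and $\lambda\to\infty$ along a sequence. Call an observation *marked* if it comes from $F^1_\lambda$, and let $K$ count the marked observations. For $h>0$ and $w\ge0$, we say that $L$ has *profile* $(h,w)$ if the components can be chosen so that, conditionally on each marking,
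$$
L/\lambda\longrightarrow b+h\,\mathbf 1\{K=n\}-w\,\mathbf 1\{K=n-1\}
\tag{4}
$$
in mean square. The constant $b$ does not depend on the marking.

Lemma 2.1 turns a profile into a lower bound, and Lemma 2.2 finds profiles for the models. Lemma 2.3 gives upper bounds for $M_{\rm ref}$.

**Lemma 2.1.** *Let $n\ge2$ and let $L$ have profile $(h,w)$. Suppose that, for finite constants $A$ and $C$,*
$$
\operatorname{Var}_P(L)-A\le\operatorname E_P[V]\le C\operatorname{Var}_P(L)+A
\tag{5}
$$
*holds for all $P=P_{\lambda,p}$ with $p$ in an interval $W$. Let $0<\delta<1/2$.*

*(a) If $w=0$ and $W=[\delta,1-\delta]$, then $C\ge1/(6n\delta)$.*

*(b) If $w=0$, $V\ge0$ and $W=[1-\delta,1)$, then $C\ge n\delta/(1-\delta)$.*

*(c) If $w>0$ and $W=(0,1)$, then $C\ge(1+h/w)^2$.*

*Proof.* Given in Appendix A.1.

**Lemma 2.2.** *Let $n\ge3$ in (a)–(c) and $n\ge2$ in (d).*

*(a) In $M_{\rm ind}$, $L$ has profile $(n/2,0)$.*

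*(b) In $M_{\rm ref}$, $L$ has profile $(n,n-2)$. For the same components, $V_{\rm naive}/\lambda^2\to(n-2)^2\,\mathbf 1\{K=n-1\}$ in mean.*

*(c) The difference $L(M_{\rm ref})-L(M_0)$ has profile $(n/(n-1),0)$.*

*(d) In $M_\eta$, $L$ has profile $(n/2,0)$.*

*Proof.* Given in Appendix A.2.

**Lemma 2.3.** *Let the model be $M_{\rm ref}$, let $n\ge4$, and put*
$$
\kappa_n=\left(\frac{2(n-1)}{n-2}\right)^2 .
$$
*There is a finite $B_n$, depending only on $n$, such that for all $P\in\mathcal A$,*
$$
\operatorname{Var}_P(L)\le\kappa_n\operatorname E_P[V_{\rm naive}]\le B_n\operatorname{Var}_P(L).
$$

*Proof.* Given in Appendix A.3.

We can now state the main result.

**Proposition 2.4.** *Let the model be $M_{\rm ind}$ and let $n\ge3$. No estimator satisfies (5) on $\mathcal N$, whatever the finite constants $A$ and $C$. In particular, $C_n(\mathcal N)=\infty$, and the least worst-case relative bias is exactly one.*

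*Proof.* By Lemmas 2.2(a) and 2.1(a), such an estimator would have $C\ge1/(6n\delta)$ for every $\delta\in(0,1/2)$. ∎

**Remark 1.** Because $A$ is arbitrary, the failure is not caused by distributions under which the variance is close to zero. For each fixed $p\in(0,1)$, the variance in the construction tends to infinity.

**Proposition 2.5.** *Let the model be $M_{\rm ref}$ and let $n\ge4$. Then*
$$
\sup_{P\in\mathcal A}\frac{\operatorname{Var}_P(L)}{\operatorname E_P[V_{\rm naive}]}=\kappa_n
\qquad\text{and}\qquad
4<\kappa_n\le C_n(\mathcal N)\le C_n(\mathcal A)<\infty .
$$

*Proof.* Lemma 2.3 gives both upper bounds. Lemmas 2.2(b) and 2.1(c) give $C_n(\mathcal N)\ge(1+n/(n-2))^2=\kappa_n$.

For the supremum, use the mixtures of Lemma 2.2(b). The limit of $\operatorname E[V_{\rm naive}]/\lambda^2$ is $(n-2)^2np^{n-1}(1-p)$. By (4), the limit of $\operatorname{Var}(L)/\lambda^2$ is $(2n-2)^2n(1-p)+O((1-p)^2)$. The ratio tends to $\kappa_n$ as $p\to1$. ∎

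The finite factor is lost when this model is compared with its zero-mean submodel.

**Proposition 2.6.** *Let $n\ge3$. The conclusions of Proposition 2.4 hold with $L$ replaced by $L(M_{\rm ref})-L(M_0)$.*

*Proof.* Combine Lemmas 2.2(c) and 2.1(a), and let $\delta\to0$. ∎

Finally, keeping the variance fixed is not enough if the prior on the mean may change.

**Proposition 2.7.** *Fix the variance of a normal likelihood. Every total variation neighbourhood of $\operatorname N(0,\sigma_0^2)$ contains a prior on the mean, with a smooth positive density, for which the conclusions of Proposition 2.4 hold at every $n\ge2$.*

*Proof.* A change of units adds a constant to $L$, so we may take the variance to be one. The density (3) is smooth and positive. By dominated convergence, it tends to the normal prior in total variation as $\eta\to0$. Apply Lemmas 2.2(d) and 2.1(a). ∎

## 3 Analytic illustration

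The table evaluates the results at $n=16$, the sample size in the experiment of Sivula et al. (2020). The data distribution ranges over $\mathcal N$.

| Model | Bias factor | Least worst-case relative bias |
|---|---|---|
| Fixed variance, normal prior | $1$ | $0$ |
| $M_{\rm ref}$ | finite, at least $4.59$ | below $1$, at least $0.64$ |
| $M_{\rm ind}$ | $\infty$ | $1$ |
| $M_{\rm ref}$ compared with $M_0$ | $\infty$ | $1$ |
| Fixed variance, prior (3) | $\infty$ | $1$ |

For $M_{\rm ref}$, the sharp multiplier of the naive standard error is $15/7\approx2.14$.

The mechanism in $M_{\rm ind}$ is as follows. The marked observations form a cluster of width $e^{-\lambda}$ in the tail of the location prior. The model can explain them either with a large scale or by moving the location to the cluster. With $j\ge2$ marked observations, the second explanation gains at most about $(j-2)\lambda$ in log marginal density. We place the cluster where the prior penalty is $(n-\frac52)\lambda$. The gain then exceeds the penalty only when $j=n$.

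As a result, all $n$ pointwise scores jump together, and the limiting variance is proportional to $p^n(1-p^n)$. This function has $n$ zeros at $p=0$ and another at $p=1$. No polynomial of degree $n$ stays within constant factors of it.

## 4 Discussion

Knowing the model does not guarantee even approximately unbiased estimation of the LOO-CV variance. Among normal models, the best bias factor can be one, finite and greater than four, or infinite. The last case includes priors in routine use.

These are worst-case statements at a fixed sample size, made in the same distribution-free sense as the unbiasedness result of Sivula et al. (2020). The mixtures in the proofs are extreme: their components have very different widths or distant locations. The results therefore do not contradict consistency at a fixed regular distribution. They show that a uniform relative bias guarantee for $M_{\rm ind}$ must exclude some normal mixtures, so the existence of moments cannot be a sufficient assumption.

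For $M_{\rm ref}$, the multiplier in Proposition 2.5 is exact. Our upper bound on the bias factor, however, is crude. We have not determined the exact value of $C_n(\mathcal A)$ or whether it stays bounded as $n$ grows.

## Appendix A: Proofs for the lemmas

### A.1 Proof of Lemma 2.1

By (4), $\lambda^{-2}\operatorname{Var}(L)$ converges under $P_{\lambda,p}$ to
$$
v(p)=\operatorname{Var}\big(h\mathbf 1\{K=n\}-w\mathbf 1\{K=n-1\}\big),\qquad K\sim\operatorname{Bin}(n,p).
$$
Conditioning on the marking gives
$$
\lambda^{-2}\operatorname E[V]=\sum_{j=0}^na_{\lambda,j}\,p^{n-j}(1-p)^j ,
$$
with coefficients that do not depend on $p$. They are nonnegative if $V\ge0$.

By (5), these polynomials remain bounded at any $n+1$ fixed points of $W$. Their coefficients therefore converge along a subsequence. The limit $q$ has degree at most $n$ and satisfies
$$
v\le q\le Cv\quad\text{on }W.
\tag{6}
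$$
In particular, $C\ge1$.

If $w=0$, then $v(p)=h^2p^n(1-p^n)$. Put $t=(1-p)/p$. Then $r(t)=q(p)/(h^2p^n)$ is a polynomial of degree at most $n$ in $t$, and (6) becomes
$$
1-(1+t)^{-n}\le r(t)\le C\{1-(1+t)^{-n}\}\le C\min(1,nt).
\tag{7}
$$

**(a)** Since $C\ge1$, we may assume $\delta\le1/(2n)$. Then (7) holds on $[t_0,1/t_0]$, where $t_0=\delta/(1-\delta)\le4\delta/3\le1/3$. This interval contains $1/n$.

Markov's inequality states that, on an interval of length $\ell$, the derivative of a polynomial of degree at most $n$ is bounded by $2n^2/\ell$ times the polynomial's maximum modulus (Borwein and Erdélyi, 1995). Applied to $r-C/2$, it gives $|r'|\le Cn^2t_0/(1-t_0^2)$. Hence
$$
\frac12\le r(1/n)\le Cnt_0+\frac{Cnt_0}{1-t_0^2}\le\frac{17}6\,Cn\delta\le3Cn\delta .
$$

**(b)** Now $r$ has nonnegative coefficients. Letting $t\downarrow0$ in (7) gives $r(0)=0$ and $r'(0)\ge n$. Thus $r(t)\ge nt$ for $t\ge0$. Evaluating at $t=\delta/(1-\delta)$, where $r(t)\le C$, proves the claim.

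**(c)** The ratio $v(p)/\{p^{n-1}(1-p)\}$ tends to $nw^2$ as $p\to0$ and to $n(h+w)^2$ as $p\to1$. By (6), $q$ is divisible by $p^{n-1}(1-p)$. Its degree then forces $q(p)=ap^{n-1}(1-p)$ for a constant $a$. The two limits give $n(h+w)^2\le a\le Cnw^2$. ∎

### A.2 Proof of Lemma 2.2

Fix a marking and let $Z_1,\dots,Z_n$ be independent standard normal variables. Throughout, $m$ is the marginal density of a subvector of length $k\in\{n-1,n\}$, and sums and products run over that subvector. We take $\lambda\ge1$.

**(a)** Put $s=e^{-\lambda}$ and $x=\sigma_0\sqrt{(2n-5)\lambda}$. Let $y_i=x+sZ_i$ if $i$ is marked and $y_i=Z_i$ otherwise. On $|\theta-x|\le1$, the prior density of $\theta$ is
$$
\exp\{-(n-\tfrac52)\lambda+O(\sqrt\lambda)\}.
\tag{8}
$$
Suppose that the subvector has $j$ marked entries. By (1), it suffices to show that
$$
\lambda^{-1}\log m\to\tfrac12\mathbf 1\{j=n\}
\tag{9}
$$
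in mean square. We first prove convergence for fixed distinct $Z_i$, allowing constants to depend on them.

*Lower bound.* Restrict the integral defining $m$ to $|\theta|\le1$ and $R\le\sigma\le2R$. By (2),
$$
\log m\ge-c(R)-c_2R^{-2}\sum(|y_i|+1)^2 ,
\tag{10}
$$
where $c(R)$ does not depend on the data. The sum is $O(\lambda)$ and $R$ is arbitrary, so $\liminf\lambda^{-1}\log m\ge0$.

If $j=n$, restrict instead to $x\le\theta\le x+s$ and $s\le\sigma\le2s$. This rectangle has area $s^2$. On it, the likelihood is at least a constant times $s^{-n}$, and the prior density of $\sigma$ is bounded below. By (8), $\log m\ge\lambda/2-o(\lambda)$.

*Upper bound.* By (2), each likelihood factor is at most $c_3/(\sigma+|y_i-\theta|)$. We split the integral into three regions.

1. The region $\sigma>1$ contributes $O(1)$.

2. On $\sigma\le1$, $|\theta-x|>1$, the marked factors are bounded for large $\lambda$. The product of the unmarked factors does not depend on $\lambda$. It is bounded away from the distinct points $(\theta,\sigma)=(Z_i,0)$, and near each of them it is at most of the order of the inverse distance. This is integrable in two dimensions, so the region contributes $O(1)$.

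3. On $\sigma\le1$, $|\theta-x|\le1$, the unmarked factors are bounded because $x\to\infty$. Substitute $\theta=x+st$ and $\sigma=s\tau$. The contribution is at most a constant times (8) times
$$
s^{2-j}\int_0^{1/s}\!\!\int_{-1/s}^{1/s}\ \prod_{i\text{ marked}}(\tau+|Z_i-t|)^{-1}\,dt\,d\tau .
$$
The integrand is locally integrable and is $O((\tau+|t|)^{-j})$ at infinity. The display is therefore $O(1)$ for $j\le1$, $O(\lambda)$ for $j=2$, and $O(e^{(j-2)\lambda})$ for $j\ge3$.

Thus the third region contributes at most $e^{\lambda/2+o(\lambda)}$ if $j=n$, and $o(1)$ otherwise. This proves (9) almost surely.

*Convergence in mean square.* Let $d=\min(1,\min_{i\ne l}|y_i-y_l|)$. All observations except one nearest to $\theta$ are at distance at least $d/2$ from $\theta$, so their factors are at most $2c_3/d$. Bound the remaining factor by the sum of all $k$ factors. Each of these integrates against the prior to at most the maximum of the normal prior density. Hence $m\le c\,d^{-(k-1)}$, where $c$ does not depend on the data.

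Each $(y_i-y_l)/s$ has density at most one, so $\Pr(d<se^{-t})\le n^2e^{-t}$ for $t\ge0$. Together with (10) at $R=1$, this bounds the fourth moment of $\lambda^{-1}\log m$ uniformly in $\lambda$. Therefore (9) also holds in mean square.

**(b) and (c)** Write $Q=\sum(y_i-\bar y)^2$. Up to additive constants depending only on $k$, integration gives
$$
\log m=-\frac{k-1}2\log Q\quad\text{in }M_{\rm ref},\qquad
\log m=-\frac k2\log\sum y_i^2\quad\text{in }M_0 .
\tag{11}
$$
Put $a=(n-2)/(n-1)$. Let $y_i=e^{-a\lambda}+e^{-\lambda}Z_i$ if $i$ is marked and $y_i=Z_i$ otherwise.

Suppose that the subvector contains an unmarked entry $y_i$, and let $y_l$ be another entry. Then
$$
\tfrac12(y_i-y_l)^2\le Q\le\sum_j y_j^2\le\sum_j(1+|Z_j|)^2 .
$$
The density of $y_i-y_l$ is at most one. Both logarithms in (11) are therefore bounded in mean square, uniformly in $\lambda$.

If all entries are marked, then $e^{2\lambda}Q\sim\chi^2_{k-1}$, and
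$$
e^{2a\lambda}\sum y_i^2=\sum(1+\epsilon Z_i)^2,\qquad\epsilon=e^{-(1-a)\lambda}\le1 .
$$
The density of $1+\epsilon Z_i$ on $[-\frac12,\frac12]$ is bounded uniformly in $\epsilon$. The logarithm of the last sum is thus also bounded in mean square.

It follows that $\lambda^{-1}\log m$ tends to zero unless the whole subvector is marked. In that case, it tends to $k-1$ in $M_{\rm ref}$ and to $ka$ in $M_0$. By (1), the mean square limits of $L_i/\lambda$ are as follows.

| Case | $M_{\rm ref}$ | $M_0$ |
|---|---|---|
| $K=n$ | $1$ | $a$ |
| $K=n-1$ and $i$ is unmarked | $-(n-2)$ | $-(n-1)a=-(n-2)$ |
| otherwise | $0$ | $0$ |

The $M_{\rm ref}$ column gives both claims in (b). In the difference, the second row cancels and the first gives $h=n(1-a)=n/(n-1)$. This proves (c).

**(d)** Let $j\to\infty$ through the indices with $\alpha_j=(n-1)/2$, and put $x=x_j$ and $\lambda=x^2$. Let $y_i=x+Z_i$ if $i$ is marked and $y_i=-x+Z_i$ otherwise. Fix the $Z_i$. If the subvector has $t$ marked entries, its sum is $S=(2t-k)x+O(1)$, and
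$$
\log m=-\frac{k\lambda}2+o(\lambda)+\log\int e^{\theta S-k\theta^2/2}\,\Pi(d\theta),
$$
where $\Pi$ is the prior (3). Restricting to $|\theta|\le1$ shows that the integral is at least $e^{-O(x)}$. The parts of the prior contribute as follows.

- The part $g_\eta$ contributes at most $e^{o(\lambda)}$, because $\sup_\theta(\theta S-\eta\theta^4)=O(|S|^{4/3})$.
- The terms with index below $j$ contribute at most $e^{(x_{j-1}+1)|S|}=e^{o(\lambda)}$.
- The terms with index above $j$ are supported on $\theta\ge(j+1)x$. There the integrand is at most one for large $j$.
- The $j$th term contributes $\exp\{(2t-\frac{3k}2-\frac{n-1}2)\lambda+o(\lambda)\}$.

The last coefficient equals $\frac12$ when $t=k=n$, and it is at most zero in all other cases. Hence, almost surely,
$$
\lambda^{-1}\log m\to-\frac k2+\frac12\mathbf 1\{t=n\}.
$$
For a constant $c'$ that does not depend on the data, $-c'(1+\sum y_i^2)\le\log m\le0$. Dominated convergence therefore gives the limit in mean square. By (1), $L/\lambda\to-\frac n2+\frac n2\mathbf 1\{K=n\}$. ∎

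### A.3 Proof of Lemma 2.3

For $k\ge3$ distinct real numbers, let $Q$ be their centred sum of squares and $Q_i$ the same quantity after deleting the $i$th. Define
$$
u_i=\log\frac Q{Q_i}\ge0,\qquad G=\sum_iu_i,\qquad
r_i=1-e^{-u_i}=\frac k{k-1}\,\frac{(y_i-\bar y)^2}Q .
$$
Since $\sum r_i=k/(k-1)\le3/2$, all the $r_i$ except a largest one are at most $3/4$. For those indices, $u_i\le\log4$ and $u_i\le2r_i$. Consequently,
$$
G\le\max_iu_i+3,\qquad\text{and}\qquad u_i\le\log4\ \text{ if }\min_l y_l<y_i<\max_l y_l .
\tag{12}
$$

For a sample of size $n$, put
$$
\gamma=\frac{n-2}n\ge\frac12,\qquad T=\log Q+\gamma G,\qquad J=\sum_i(u_i-\bar u)^2 .
$$
Equations (1) and (11) give
$$
L=-\frac n2\,T+\text{constant},\qquad V_{\rm naive}=\frac{n(n-2)^2}{4(n-1)}\,J .
\tag{13}
$$
Steps 1 and 2 prove the right-hand inequality of the lemma. Steps 3 and 4 prove the left-hand one.

**Step 1: the oscillation of $T$ controls $G$.** Take $n+1$ distinct points. In this step, $Q$ refers to all of them, and subscripts on $Q$, $G$ and $T$ indicate deleted points. Let $\omega=\max_jT_j-\min_jT_j$.

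Choose $a$ to minimise $Q_a$, and then $b\ne a$ to minimise $Q_{ab}$. Put $D=\log(Q/Q_a)$. We have $Q_b\ge Q/4$ and, by (12),
$$
G_a\le\log(Q_a/Q_{ab})+3\le\log(Q_b/Q_{ab})+3\le G_b+3 .
$$
Thus $\omega\ge T_b-T_a\ge D-\log4-3$, and so $D\le\omega+5$.

Since $n+1\ge5$, some point $c$ has at least two points on each side. It remains an interior point after any other point $l$ is deleted. By (12), $Q_{cl}\ge Q_l/4\ge Q_a/4$, and hence $G_c\le D+5$. For every $j$,
$$
\gamma G_j=T_j-\log Q_j\le\omega+\log(Q_c/Q_j)+\gamma G_c\le\omega+D+\gamma G_c .
$$
It follows that
$$
G_j\le5\omega+20 .
\tag{14}
$$

Apply this to $n+1$ independent draws from $P$. Since $\omega^2\le2\sum_j(T_j-\operatorname E T)^2$,
$$
\operatorname E[J]\le\operatorname E[G^2]\le100(n+1)\operatorname{Var}(T)+800 .
\tag{15}
$$
In particular, $G$, $\log Q$ and $\log Q_i$ are square integrable for a sample of size $n$.

**Step 2: $\operatorname{Var}(T)$ is bounded below.** Choose an integer $\ell$ with $\ell^2>2ne^{26}$, and take $\ell n$ distinct points with range $R$. Suppose that $T$ varies by at most one over their subsets of size $n$. By (14), $G\le25$ on every such subset, so $\log Q$ varies by at most $26$.

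However, some $n$ consecutive points have range at most $R/\ell$, and hence $Q\le nR^2/\ell^2$. A subset containing both extreme points has $Q\ge R^2/2$. This contradicts the choice of $\ell$.

For $\ell n$ independent draws, the sum of $(T-\operatorname E T)^2$ over all subsets of size $n$ is therefore at least $1/2$ almost surely. Taking expectations gives
$$
\operatorname{Var}(T)\ge\frac12\binom{\ell n}n^{-1}.
$$
Together with (13) and (15), this proves the right-hand inequality.

**Step 3: a deterministic bound for $\bar u$.** Let $u_*=\log\{(n-1)/(n-2)\}$ and $d_i=u_i-u_*$. The numbers $e^{-d_i}$ are proportional to $1-r_i$ and have average one. Jensen's inequality, applied to $-\log t$ and to $t\log t$, gives
$$
\bar d\ge0,\qquad\sum_i(1-r_i)d_i\le0 .
$$
Write $\xi_i=d_i-\bar d$, so that $\sum\xi_i=0$ and $\sum\xi_i^2=J$. Also write $z_i=(y_i-\bar y)/\sqrt Q$, so that $r_i=nz_i^2/(n-1)$. The second inequality becomes
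$$
(n-2)\,\bar d\le\sum_i\xi_iz_i^2 .
$$

The vector $z$ has length one and is orthogonal to the constant vectors. Let $H$ be the orthogonal projection onto that $(n-1)$-dimensional subspace. The matrix $H\operatorname{diag}(\xi)H$ has trace zero, and its square has trace $(n-2)J/n$.

By Cauchy–Schwarz, each of $n-1$ numbers with sum zero and sum of squares $F$ is at most $\sqrt{F(n-2)/(n-1)}$. Applying this to the eigenvalues on the subspace, as in Wolkowicz and Styan (1980), gives
$$
\sum_i\xi_iz_i^2\le(n-2)\sqrt{\frac J{n(n-1)}} .
$$
Hence
$$
0\le\bar d\le\sqrt{\frac J{n(n-1)}} .
\tag{16}
$$

**Step 4: the variance bound.** Put $U=n^{-1}\sum_i\log Q_i$. Then
$$
T=U+(n-1)\bar d+(n-1)u_*,\qquad J=\sum_i(\log Q_i-U)^2 .
$$
We use two classical results. Let $g$ be a symmetric square-integrable function of $n-1$ independent, identically distributed observations, and let $\bar g=n^{-1}\sum_ig(y_{-i})$. Hoeffding (1948, Theorem 5.2) and Efron and Stein (1981) give, respectively,
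$$
\operatorname{Var}(\bar g)\le\frac{n-1}n\operatorname{Var}(g),\qquad
\operatorname{Var}(g)\le\operatorname E\sum_i\big(g(y_{-i})-\bar g\big)^2 .
$$
With $g(y_{-i})=\log Q_i$, they yield $\operatorname{Var}(U)\le\frac{n-1}n\operatorname E[J]$. By (16), $\operatorname{Var}((n-1)\bar d)$ has the same bound. The triangle inequality for standard deviations now gives $\operatorname{Var}(T)\le4\frac{n-1}n\operatorname E[J]$. Finally, by (13),
$$
\operatorname{Var}(L)\le n(n-1)\operatorname E[J]=\kappa_n\operatorname E[V_{\rm naive}] .
$$
∎
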